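\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\wt}{\widetilde{\boldsymbol{w}}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\ph}{\boldsymbol{\phi}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\h}{\boldsymbol{h}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Stability Conditions of $l_0$-MCC for Robust Compressive Sensing Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $l_0$ regularized maximum correntropy criterion ($l_0$-MCC) algorithm is an adaptive filter that recovers sparse signals from measurements with impulsive noise. He, Wang, Wang, Cao and Chen gave three step size conditions for its mean-square stability. Their proof expands the error recursion into eight terms and evaluates single and double Gaussian integrals in closed form. In this paper we prove the same theorem with one pointwise estimate and one integration by parts, and evaluate no integral. The proof gives a wider step size range for bounded noise, and extends the result for Gaussian noise to symmetric unimodal noise. Separately, we examine the existence of the steady state, which the original analysis takes for granted. We prove that it exists for Gaussian sensing vectors with Gaussian or Gaussian mixture noise, and show that it can fail to exist in the other two cases.
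\end{abstract}

\section{Introduction}
Compressive sensing (CS) recovers a sparse vector from fewer linear measurements than it has entries \cite{Donoho}. One way to carry out the recovery is to feed the rows of the sensing matrix, one at a time, to an adaptive filter that attracts small coefficients to zero. Jin, Gu and Mei \cite{Jin} introduced this approach with the $l_0$ regularized least mean square ($l_0$-LMS) algorithm. For Gaussian rows of length $N$ and entry variance $\sigma_a^2$, they obtained the step size condition $\mu<2/((N+2)\sigma_a^2)$.

Least squares updates are sensitive to outliers, and the maximum correntropy criterion (MCC) \cite{Liu} remedies this by weighting each update with a Gaussian function of the residual. The weight depends on the input vector, which complicates the analysis. Ma \emph{et al.} \cite{Ma} studied a sparse MCC filter by treating the weight as independent of the input. Chen \emph{et al.} \cite{Chen} studied a generalized MCC filter by treating the a priori error as Gaussian.

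He \emph{et al.} \cite{He} proposed the $l_0$-MCC algorithm and analyzed it without either approximation. They wrote the mean square deviation (MSD) as a scalar recursion, bounded its forcing term, and found step sizes for which its coefficient has modulus less than one. They did so for Rademacher rows, for Gaussian rows with bounded noise, and for Gaussian rows with Gaussian noise. The forcing term is handled by six separate estimates. The Gaussian cases need closed forms for two weighted moments, an estimate of their ratio, and a further integration over the noise. We know of no shorter proof. Our comparisons and equation numbers refer to the arXiv text of \cite{He}.

In this paper we observe that the two moments need not be computed, because Gaussian integration by parts compares them directly. The tool is classical \cite{Stein}, and in the form of Price's theorem it is familiar in the study of filters with error nonlinearities \cite{AlNaffouri}. We also use the two elementary bounds on the zero attractor found in \cite{Jin}, and the reflection argument behind the one-dimensional case of Anderson's inequality \cite{Anderson}. These bounds and the reflection argument are derived where they are used.

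Section II fixes the algorithm and the model. Section III states the stability theorem and contains its entire proof. Section IV takes up the additional question of when a steady state exists, with proofs in the appendices; Section III uses none of that material. Section V concludes.

\section{Backgrounds}
\subsection{The $l_0$-MCC algorithm}
An unknown vector $\x\in\mathbb{R}^N$ is observed through $y(i)=\ph^T(i)\x+v(i)$, where $\ph(i)$ is a row of the sensing matrix and $v(i)$ is noise. For a kernel width $\sigma>0$, put
\begin{equation}
G(u)=\exp\Big(-\frac{u^2}{2\sigma^2}\Big),\qquad \psi(u)=uG(u).
\end{equation}
Then $0<G\le1$, $|\psi|\le\sigma$ and $G'=-\psi/\sigma^2$. Starting from a fixed $\w(0)$, the algorithm computes the residual $e(i)=y(i)-\ph^T(i)\w(i)$ and sets
\begin{equation}\label{update}
\w(i+1)=\w(i)+\mu\psi(e(i))\ph(i)+\mu\lambda\z(\w(i)).
\end{equation}
Here $\mu>0$ is the step size and $\lambda\ge0$ is the regularization parameter. The zero attractor $\z$, with parameter $\beta>0$, has entries
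\begin{equation}
z_k(\w)=\begin{cases}\beta^2w_k-\beta\sgn w_k,&0<|w_k|\le1/\beta,\\0,&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Statistical model}
The entries of $\ph(i)$ are i.i.d. They are either \emph{Rademacher}, meaning $\pm\sigma_a$ with equal probability, or \emph{Gaussian}, meaning $\mathcal N(0,\sigma_a^2)$. We make the usual independence assumption: all the $\ph(i)$ and $v(i)$ are mutually independent. Section III needs only its consequence that $\w(i)$, $\ph(i)$ and $v(i)$ are independent for each $i$. This is an idealization when rows are reused, and it is the one on which Eqs.~(32), (37) and (44) of \cite{He} rest.

For Gaussian $\ph$, integration by parts gives Stein's identity \cite{Stein}
\begin{equation}\label{stein}
E[\phi_k\,g(\ph)]=\sigma_a^2E[\partial_kg(\ph)]
\end{equation}
for every $C^1$ function $g$ such that $g$ and $\nabla g$ have polynomial growth.

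We omit the index $i$ when it is clear, and write $C$ for constants that do not depend on $i$ or on $\w(i)$.

\section{Stability analysis of $l_0$-MCC}
\subsection{Criterion for mean-square stability}
Let $\wt=\x-\w$ and $a=\ph^T\wt$, so that $e=a+v$. Following \cite{He}, and writing $G$ for $G(e)$, define the MSD and two weighted moments by
\begin{equation}
\begin{gathered}
D(i)=E\|\wt\|^2,\\
H(i)=E[Ga^2],\qquad K(i)=E[G^2a^2\|\ph\|^2].
\end{gathered}
\end{equation}
Each increment in Eq.~\eqref{update} has norm at most $C(1+\|\ph\|)$. Hence $\wt(i)$ has moments of every order, and these quantities are finite. The forcing term $B(i)$ is defined by
\begin{equation}\label{rec}
D(i+1)=D(i)-2\mu H(i)+\mu^2K(i)+B(i).
\end{equation}
When $D(i)>0$, put $C_H=H/D$ and $C_K=K/D$. The recursion then reads
\begin{equation}
\begin{gathered}
D(i+1)=\rho(i)D(i)+B(i),\\
\rho(i)=1-2\mu C_H(i)+\mu^2C_K(i).
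\end{gathered}
\end{equation}

\begin{theorem}\label{main}
Assume $\sup_iE[v^2(i)]<\infty$ and one of the following.
\begin{itemize}
\item[(a)] The rows are Rademacher, and $L=N$.
\item[(b)] The rows are Gaussian, $|v(i)|\le v_{\max}$, and $L=N+2+v_{\max}^2/(4\sigma^2)$.
\item[(c)] The rows are Gaussian, $v(i)$ has an even density that is nonincreasing on $(0,\infty)$, and $L=N+2$.
\end{itemize}
If
\begin{equation}\label{step}
0<\mu<\frac{2}{L\sigma_a^2},
\end{equation}
then $\sup_i|B(i)|<\infty$, and $0\le\rho(i)<1$ at every $i$ with $D(i)>0$. Moreover,
\begin{equation}\label{steady}
\lim_{i\to\infty}D(i)=\frac{B(\infty)}{2\mu C_H(\infty)-\mu^2C_K(\infty)}
\end{equation}
whenever the right side is defined, that is, whenever its three limits exist and its denominator is nonzero.
\end{theorem}

We first reduce the theorem to the inequality
\begin{equation}\label{key}
K\le L\sigma_a^2H.
\end{equation}
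By Eq.~\eqref{update}, $\wt(i+1)=\p-\q$, where
\begin{equation}
\p=\wt-\mu Ga\ph,\qquad\q=\mu Gv\ph+\mu\lambda\z .
\end{equation}
Since $E\|\p\|^2=D-2\mu H+\mu^2K$, we have $B=E[\|\q\|^2-2\p^T\q]$, and
\begin{equation}
\p^T\q=\mu Ga\,(v-\ph^T\q)+\mu\lambda\wt^T\z .
\end{equation}
Now $Ga=\psi(e)-Gv$, while $|z_k|\le\beta$ and $|w_kz_k|\le1$. Therefore
\begin{equation}
\begin{gathered}
|Ga|\le\sigma+|v|,\qquad\|\z\|\le\beta\sqrt N,\\
|\wt^T\z|\le\beta\|\x\|_1+N .
\end{gathered}
\end{equation}
It follows that $\|\q\|^2$ and $|\p^T\q|$ are both at most $C(1+v^2)(1+\|\ph\|^2)$. So $B(i)$ is bounded.

If $D>0$, then $H>0$, because $G>0$ and $E[a^2]=\sigma_a^2D$. Eqs.~\eqref{step} and \eqref{key} thus give
\begin{equation}\label{contract}
0\le\frac{E\|\p\|^2}{D}=\rho\le1-\mu(2-\mu L\sigma_a^2)C_H<1 .
\end{equation}
Finally, suppose that the right side of Eq.~\eqref{steady} is defined, and call it $D_*$. Then $\rho(i)$ has a limit in $[0,1)$, and $D(i+1)-D_*=\rho(i)(D(i)-D_*)+o(1)$. Hence $D(i)\to D_*$.

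It remains to prove Eq.~\eqref{key} in the three cases.

\subsection{Rademacher sensing matrix}
Here $\|\ph\|^2=N\sigma_a^2$. As in \cite{He}, Eq.~\eqref{key} follows from $G^2\le G$.

\subsection{Gaussian sensing matrix: bounded noise case}
Fix $\wt$ and $v$, and regard $F=a^2G(a+v)$ as a function of $\ph$. Since $a$ is linear in $\ph$,
\begin{equation}
\ph^T\nabla F=a\frac{\partial F}{\partial a}=\Big(2-\frac{ae}{\sigma^2}\Big)F .
\end{equation}
Apply Eq.~\eqref{stein} to $g=\phi_kF$, sum over $k$, and average over $\wt$ and $v$. Together with $G^2\le G$, this gives
\begin{equation}\label{ibp}
K\le E[\|\ph\|^2F]=\sigma_a^2E\Big[\Big(N+2-\frac{ae}{\sigma^2}\Big)F\Big]
\end{equation}
for any noise distribution. The last expectation is finite because $|aeF|\le\sigma|a|^3$.

We have $F\ge0$, $E[F]=H$ and $-ae=-a(a+v)\le v^2/4$. This proves Eq.~\eqref{key} in case (b).

\subsection{Gaussian sensing matrix: symmetric unimodal noise case}
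By Eq.~\eqref{ibp}, it suffices to show that $E[aeF]=E[a^3\psi(a+v)]$ is nonnegative. Let $f$ be the noise density. Since $\psi$ is odd and $f$ is even,
\begin{equation}
E[\psi(a+v)\mid a]=\int_0^\infty\!\psi(u)\,[f(u-a)-f(u+a)]\,du .
\end{equation}
The density decreases with the modulus of its argument. So for $u>0$ the bracket is nonnegative if $a\ge0$, and nonpositive if $a\le0$. Multiplying by $a^3$ gives a nonnegative quantity, as required. This completes the proof of Theorem~\ref{main}. \hfill$\blacksquare$

\emph{Remark 1:} Case (a) is condition (36) of \cite{He}. Case (b) improves condition (43) there, which has $N+4$ in place of $N+2$. Case (c) contains condition (47) and its extension to zero mean Gaussian mixtures. Eq.~\eqref{steady} is Eq.~(31) of \cite{He}.

\emph{Remark 2:} The proof of case (a) works whenever $\|\ph\|^2\le L\sigma_a^2$ and $E[\ph\ph^T]$ is nonsingular. It therefore also gives the extension to other bounded sensing vectors noted in \cite{He}.

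\section{Existence of the steady state}
In \cite{He}, Eq.~\eqref{steady} is asserted with no proof that the limits in it exist. A bounded $B(i)$ and $0\le\rho(i)<1$ do not by themselves make $D(i)$ converge. We show that the proviso in Theorem~\ref{main} cannot be removed in cases (a) and (b), and that it holds automatically in the remaining case considered in \cite{He}.

\subsection{An oscillating example}
Take $N=1$, $\sigma_a=\beta=\lambda=1$, $\mu=0.1$, $\sigma=10^{-3}$, $x=0.025$ and $w(0)=0$. Let $v(i)$ be uniform on $[-\sigma,\sigma]$, and let $\phi(i)$ be Rademacher or Gaussian. The step size satisfies condition (36) or (43) of \cite{He}, respectively.

Put $\eta=\mu\psi(e)\phi$. Then $|\eta\widetilde w|=\mu|\psi(e)(e-v)|\le2\mu\sigma^2$, so $|\eta|\le0.001$ whenever $|\widetilde w|\ge0.005$. Given $w$, the variable $\eta$ has no atoms, because $v$ has a density and $\psi$ is at most two-to-one. Hence almost surely $w(i)\ne0$ for all $i\ge1$.

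For $0<|w|\le1$, the update is $w'=1.1w-0.1\sgn w+\eta$. Consequently
\begin{equation}
\begin{aligned}
0<|w|\le0.02&\ \Longrightarrow\ 0.077\le|w'|\le0.101,\\
0.077\le|w|\le0.101&\ \Longrightarrow\ |w'|\le0.02,
\end{aligned}
\end{equation}
since $|\widetilde w|\ge0.005$ in both ranges. As $|w(1)|\le0.001$, the iterates alternate between the two ranges. Thus $D(i)\le0.045^2$ for odd $i$, and $D(i)\ge0.052^2$ for even $i\ge2$. The MSD has no limit.

\subsection{Boundedness and convergence under Gaussian sensing matrix}
\begin{theorem}\label{extra}
Let the rows be Gaussian, let the $v(i)$ be i.i.d. with any distribution, and suppose that
\begin{equation}\label{wide}
\mu(N-1)\sigma_a^2<4\sqrt2 .
\end{equation}
Then $\sup_iD(i)<\infty$. If the noise has a continuous, everywhere positive density, then $D(i)$, $H(i)$, $K(i)$ and $B(i)$ have finite limits, and the first two limits are positive.
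\end{theorem}

The two assertions are proved in Appendices A and B.

\emph{Remark 3:} Eq.~\eqref{step} implies Eq.~\eqref{wide}. For i.i.d. zero mean Gaussian noise, or a finite mixture of such noises, Theorem~\ref{extra} and Eq.~\eqref{contract} show that the right side of Eq.~\eqref{steady} is defined. So Eq.~\eqref{steady} holds there for every step size satisfying Eq.~\eqref{step}.

\emph{Remark 4:} The bound on $D(i)$ needs no moment of the noise, so it covers the $\alpha$-stable noise that \cite{He} treats by simulation. We do not claim an analogous uniform bound for Rademacher rows.

\section{Conclusion}
The stability conditions of $l_0$-MCC reduce to the inequality $K\le L\sigma_a^2H$. For Gaussian rows it follows from one integration by parts, after which bounded noise is handled by completing a square and Gaussian noise by a sign. The existence of a steady state is a separate matter, and the answer differs between the three cases. Like the original analysis, these results are proved under the independence assumption, and they do not address the dependence created by reusing rows.

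\appendices
\section{Bound of $D(i)$ in Theorem~\ref{extra}}
We use a Lyapunov function on which the zero attractor has no effect. Let $Q=[-R,R]^N$ with $R=1/\beta+\mu\lambda\beta$. Let $\Pi\w$ be the point of $Q$ nearest to $\w$, and put $\h=\Pi\w-\w$ and $V=V(\w)=\|\h\|^2$. The difference $\wt-\h=\x-\Pi\w$ is bounded, so it suffices to bound $E[V(\w(i))]$.

Condition on $\w(i)=\w$, and write $V'=V(\w(i+1))$. Since $\Pi\w+\mu\lambda\z\in Q$,
\begin{equation}\label{Vstep}
\begin{gathered}
V'\le\|\h-\mu\psi(e)\ph\|^2=V+\Delta,\\
\Delta=-2\mu\psi(e)\ph^T\h+\mu^2\psi^2(e)\|\ph\|^2 .
\end{gathered}
\end{equation}
Put $s=\sigma_a\|\wt\|$ and let $s\to\infty$. Then $V\sim s^2/\sigma_a^2$, and this and all limits below are uniform in the direction of $\wt$. Decompose $\ph=\sigma_at\,\wt/\|\wt\|+\ph_\perp$ orthogonally. The variable $t$ is standard normal, with density $\varphi$. The variables $t$, $\ph_\perp$ and $v$ are independent, and $e=st+v$.

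For integrable $g$, and continuous $r$ of polynomial growth, dominated convergence gives
\begin{equation}\label{flat}
\begin{aligned}
sE[g(e)r(t)]&=E\int g(u)\,(r\varphi)\Big(\frac{u-v}{s}\Big)du\\
&\longrightarrow\frac{r(0)}{\sqrt{2\pi}}\int g(u)\,du .
\end{aligned}
\end{equation}
Integration by parts in $t$ shows that $E[st\psi(e)]=\sigma^2E[(1-t^2)G(e)]$. Averaging over $\ph_\perp$, we obtain
\begin{equation}
\begin{aligned}
E[\Delta]={}&-2\mu\sigma^2\frac{\wt^T\h}{\|\wt\|^2}E[(1-t^2)G(e)]\\
&+\mu^2\sigma_a^2E[(N-1+t^2)\psi^2(e)] .
\end{aligned}
\end{equation}
The fraction tends to $1$. Also $\int G=\sqrt{2\pi}\,\sigma$ and $\int\psi^2=\sqrt\pi\,\sigma^3/2$. By Eqs.~\eqref{flat} and \eqref{wide},
\begin{equation}
sE[\Delta]\longrightarrow-\mu\sigma^3\Big(2-\frac{\mu(N-1)\sigma_a^2}{2\sqrt2}\Big)<0 .
\end{equation}

Next, $|\ph^T\h|\le s|t|+C\|\ph\|$. For $2\le k\le5$, Eq.~\eqref{flat} therefore yields
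\begin{equation}
E|\Delta|^k\le CE\big[|\psi(e)|^k(s^k|t|^k+1+t^{2k})\big]=o(s^{k-1}).
\end{equation}
Thus $E[(V+\Delta)^5]=V^5+5V^4E[\Delta]+o(s^7)$, and the middle term is asymptotic to a negative multiple of $s^7$. Since $V^3=O(s^6)$, there is $V_0\ge1$ such that
\begin{equation}\label{drift}
E[(V')^5]\le\begin{cases}V^5-2V^3,&V>V_0,\\C,&V\le V_0.\end{cases}
\end{equation}
The second line follows from Eq.~\eqref{Vstep} and $|\psi|\le\sigma$.

To turn this drift into a uniform bound, we use a sequence of test functions, in the spirit of Tuominen and Tweedie \cite{TT}; see \cite{PR} for related moment bounds. Put $U_n(V)=\min(V,V^5/n^2)$ for $n\ge1$. We claim that
\begin{equation}\label{nested}
E[U_n(V')]\le U_{n+1}(V)+C/n^2 .
\end{equation}
There are three cases, each using Eq.~\eqref{drift}.
\begin{itemize}
\item If $V\le V_0$, the left side is at most $C/n^2$.
\item If $V>V_0$ and $V^2\ge n+1$, Jensen's inequality bounds it by $E[V']\le V=U_{n+1}(V)$.
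\item If $V>V_0$ and $V^2<n+1$, it is at most
\[
\frac{V^5}{n^2}\Big(1-\frac2{n+1}\Big)\le\frac{V^5}{(n+1)^2}=U_{n+1}(V).
\]
\end{itemize}
Remove the conditioning, and apply Eq.~\eqref{nested} with $n=1,\dots,i$, going backwards in time. Since $V\le1+U_1(V)$,
\begin{equation}
E[V(\w(i))]\le1+V(\w(0))+C\sum_{n\ge1}n^{-2}.
\end{equation}
This proves the first assertion. \hfill$\blacksquare$

\section{Existence of the limits in Theorem~\ref{extra}}
We view $\w(i)$ as a Markov chain, as is common for stochastic gradient methods with constant step size \cite{Yu}, and use the following form of \cite[Theorem 14.0.1]{MT}. Let a chain with kernel $P$ be irreducible with respect to some measure, and aperiodic. Suppose that $PW\le W-\ell+b\mathbf 1_S$ for finite functions $W\ge0$ and $\ell\ge1$, a constant $b$ and a small set $S$. Then the chain has an invariant probability $\pi$ with $\pi(\ell)<\infty$, and $P^ig\to\pi(g)$ pointwise for every measurable $g$ with $|g|\le\ell$.

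Given $\w(i)=\w$, the pair $(\ph,e)$ has density $\gamma(\ph)f(e-\ph^T\wt)$, where $\gamma$ and $f$ are the densities of $\ph$ and $v$. This function is continuous and positive. Fix a ball $S$, take $\w\in S$, and restrict $e$ to $[\sigma,2\sigma]$. The values of $\ph$ for which $\w(i+1)\in S$ then lie in a fixed bounded set. Changing variables from $\ph$ to $\w(i+1)$ in Eq.~\eqref{update} gives
\begin{equation}\label{minor}
P(\w,A)\ge\varepsilon_S\operatorname{Leb}(A\cap S),\qquad\w\in S,
\end{equation}
for all Borel sets $A$, with $\varepsilon_S>0$. Hence the chain is Lebesgue irreducible and aperiodic, and every ball is small.

Eq.~\eqref{drift} is the required drift condition, with $W=V^5$, $\ell=1+V^3$ and $S$ a ball containing $\{V\le V_0\}$. Each of $D(i)$, $H(i)$ and $K(i)$ is the expectation of a fixed function of $\w(i)$ bounded by $C\|\wt\|^2$, and so by a multiple of $\ell$. All three therefore converge, and $B(i)$ converges by Eq.~\eqref{rec}. The functions giving $D$ and $H$ are positive except at $\w=\x$, and Eq.~\eqref{minor} shows that $\pi$ is not concentrated at $\x$. Their limits are thus positive. \hfill$\blacksquare$

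\end{document}
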